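# On the solution of the parity problem with a sublinear number of sigmoidal hidden units

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward network with one hidden layer, no direct input-output connections and the transfer function $\sigma(x)=1/(1+\exp(-x))$ is known to solve the $N$-bit parity problem with $\lfloor N/2\rfloor+1$ hidden units. We show that the number of hidden units need not grow linearly with $N$. In the same architecture,

$$(1+o(1))\,\frac{N\ln\ln N}{\ln N}$$

hidden units are sufficient. The construction is recursive. At each stage, a small change in the weights makes the network classify many new patterns correctly and preserves the earlier classifications.

**Keywords:** Parity problem, feedforward network, sigmoid function, exponential sum.

## 1. Introduction

The $N$-bit parity problem asks for a network whose output is 1 on the binary vectors of length $N$ with an odd number of ones, and 0 on all the others. Neighbouring vectors always have different targets, which has made the problem a standard test of what a small network can represent.

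The number of hidden units required depends on the model. Stork and Allen [12] needed only two, using a monotone transfer function with an oscillating term. Brown [1] reduced this to one by allowing direct connections from the inputs to the output. Minor [6] kept the direct connections and used about $N/2$ ordinary sigmoidal units.

This paper concerns the standard model, in which

- the inputs feed a single hidden layer, and only this layer feeds the output unit, and
- every hidden unit and the output unit apply $\sigma(x)=1/(1+\exp(-x))$, with arbitrary real weights and biases.

The classical solution in this model has $N$ hidden units [8]. A result of Sontag [11] lowers the number to $\lfloor N/2\rfloor+1$, and Setiono [9] obtained the same number by computing the output weights from a linear system. We know of no better published bound for general $N$.

Nearly linear lower bounds are known when the weights are polynomially bounded and the outputs on the two classes are separated by an inverse polynomial gap. Such bounds go back to Siu, Roychowdhury and Kailath [10]. Li, Reichman, Williams and Wu [5] recently showed that $\Omega(N^2/\log^2N)$ connections, and hence $\Omega(N/\log^2N)$ hidden units, are necessary under these restrictions. Their construction with one hidden layer has linearly many units.

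We prove that $N(\ln\ln N+O(1))/\ln N$ hidden units suffice in the standard model. In particular, no lower bound of the form $cN$ with $c>0$ holds in this model.

The proof repeatedly copies a solution, brings the copies into a degenerate position, and perturbs them. This general strategy is familiar from the work of Wiernik and Sharir [13] on envelopes of segments, and of Christopher and Lloyd [2] on limit cycles. We also use the standard device of producing monomials from difference quotients with respect to a weight, as in Leshno et al. [4].

## 2. Main results

We use the following notation.

- $s$ is the number of ones in an input pattern.
- $w_i$ and $\theta_i$ are the input weight vector and the bias of the $i$th hidden unit.
- $v_i$ is the weight from the $i$th hidden unit to the output unit, and $\tau$ is the output bias.
- $H(N)$ is the least number of hidden units for which the weights can be chosen so that $\sum_i v_i\sigma(w_i\cdot p+\theta_i)+\tau$ is positive for every $p\in\{0,1\}^N$ of odd parity and negative for every $p$ of even parity.
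- $[s\ge m]$ equals 1 if $s\ge m$ and 0 otherwise.

Once these signs are correct, multiplying all $v_i$ and $\tau$ by a large constant brings every network output within any prescribed distance of its target.

We shall work with truncated exponentials in place of sigmoids. An **$(n,L)$-sum** is a function

$$f(s)=\sum_{i=1}^{n}c_i\,e^{\lambda_i s}\,[s\ge m_i], \tag{1}$$

with real coefficients $c_i$, real exponents $\lambda_i$ and integers $0\le m_i\le L-1$, such that

$$(-1)^s f(s)>0\qquad\text{for } s=0,1,\dots,L-1. \tag{2}$$

The first lemma shows that each term of (1) costs only one hidden unit.

**Lemma 1** *If an $(n,L)$-sum exists and $N\le L-1$, then $H(N)\le n$.*

**Proof** Let $t>0$, and set

$$w_i=(\lambda_i-t)(1,1,\dots,1),\qquad \theta_i=t\left(m_i-\tfrac12\right),\qquad v_i=-c_ie^{-\theta_i},\qquad \tau=0 .$$

On a pattern with $s$ ones, the output unit receives

$$F_t(s)=\sum_{i=1}^n v_i\,\sigma\big((\lambda_i-t)s+\theta_i\big).$$

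The definition of $\sigma$ gives

$$e^{ts}F_t(s)=-\sum_{i=1}^{n}\frac{c_i}{e^{-\lambda_i s}+e^{-t(s-m_i+1/2)}} .$$

As $t\to\infty$, the second term of the $i$th denominator tends to 0 if $s\ge m_i$, and to infinity if $s\le m_i-1$. Hence $e^{ts}F_t(s)\to-f(s)$ for $s=0,1,\dots,N$. By (2), a sufficiently large $t$ makes $F_t(s)$ positive for all odd $s$ and negative for all even $s$ in this range. $\square$

For example, the function

$$[s\ge0]-6\cdot3^{-s}\,[s\ge1] \tag{3}$$

takes the values $1,-1,\frac13$ at $s=0,1,2$. It is a $(2,3)$-sum, and Lemma 1 turns it into a solution of the XOR problem with two hidden units.

A second small example shows the idea of the general construction. The function

$$[s\ge0]-2[s\ge1]+[s\ge2]$$

has the correct signs at $s=0,1$ and vanishes for $s\ge2$. Separate its three equal exponents slightly and adjust two of its coefficients, to get

$$(1+b_0)[s\ge0]+(-2+b_1)e^{\varepsilon s}[s\ge1]+e^{2\varepsilon s}[s\ge2].$$

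For $s\ge 2$ this equals $(1-e^{\varepsilon s})^2+b_0+b_1e^{\varepsilon s}$. Requiring the values $\varepsilon^2$ and $-\varepsilon^2$ at $s=2$ and $s=3$ gives two linear equations for $b_0,b_1$. Their right-hand sides are $O(\varepsilon^2)$ and their determinant is $e^{3\varepsilon}-e^{2\varepsilon}\sim\varepsilon$. Thus $b_0,b_1=O(\varepsilon)$, and the signs at $s=0,1$ survive when $\varepsilon$ is small. The perturbation has gained two points without adding a term.

We shall apply such a perturbation to all the exponents of a sum at once. Groups of terms with equal exponents are obtained by placing copies of the sum side by side.

**Lemma 2 (Copying a sum)** *Let $f$ be an $(n,L)$-sum and let $K\ge1$ be an integer. Let $A_0=1$, and choose $A_1,\dots,A_{K-1}>0$ successively, each sufficiently large in terms of its predecessors. Then*

$$g(s)=\sum_{j=0}^{K-1}(-1)^{jL}A_j\,f(s-jL) \tag{4}$$

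*is a $(Kn,KL)$-sum.*

**Proof** The function $g$ has the form (1) with $Kn$ terms. Consider the integers $s$ with $jL\le s<(j+1)L$. The summands of (4) with index greater than $j$ vanish there. The summand with index $j$ is nonzero and has the sign $(-1)^{jL}(-1)^{s-jL}=(-1)^s$. If $A_j$ is large enough, this summand exceeds the sum of the earlier ones in absolute value at each of these $L$ points. $\square$

In the second example, the coefficients $1,-2,1$ and the nodes $0,1,2$ produced cancellation up to order $\varepsilon^2$. In general the coefficients are imposed on us, and suitable nodes must be found.

**Lemma 3 (Nodes for prescribed coefficients)** *Let $K\ge1$ and let $a_0,\dots,a_K$ be real numbers with sum zero. Suppose that the partial sums $S_j=a_0+\dots+a_j$, $j=0,\dots,K-1$, are nonzero and alternate in sign. Then there are nodes $0=x_0<x_1<\dots<x_K=1$ such that*

$$\sum_{j=0}^{K}a_jx_j^{\,d}=0\qquad\text{for } d=0,1,\dots,K-1, \tag{5}$$

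*where $0^0=1$.*

The proof is given in the Appendix. The next lemma is the main step of the construction.

**Lemma 4 (Extending a sum)** *Let $L$ be odd and let $K\ge1$ be an integer. If an $(n,L)$-sum exists, then so does a $\big((K+1)n,\;K(L+n)\big)$-sum.*

**Proof** Let $f$ be given by (1). The finitely many inequalities (2) are strict. After a small perturbation we may therefore assume that all $c_i$ are nonzero and that the $\lambda_i$ are distinct.

*Step 1: copying.* Since $L$ is odd, the function (4) is

$$g(s)=\sum_{i=1}^{n}\sum_{j=0}^{K-1}a_{ij}\,e^{\lambda_is}\,[s\ge m_{ij}],$$

where

$$a_{ij}=(-1)^jA_jc_ie^{-\lambda_ijL},\qquad m_{ij}=m_i+jL .$$

Choose the $A_j$ successively so large that Lemma 2 applies and that

$$|a_{ij}|>\sum_{k<j}|a_{ik}|\qquad(1\le i\le n,\ \ 0\le j\le K-1).$$

Then $a_{i0}+\dots+a_{ij}$ is nonzero and has the sign of $(-1)^jc_i$.

*Step 2: cancelling.* For each $i$, introduce one more term by setting

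$$a_{iK}=-\sum_{j=0}^{K-1}a_{ij},\qquad m_{iK}=KL .$$

The numbers $a_{i0},\dots,a_{iK}$ satisfy the hypotheses of Lemma 3. Let $x_{i0}<\dots<x_{iK}$ be the nodes it provides.

All quantities chosen so far now remain fixed. The constants in the $O(\cdot)$ estimates below may depend on them, and the estimates refer to $\varepsilon\to0^+$. We look for the required sum in the form

$$g_\varepsilon(s)=\sum_{i=1}^{n}\sum_{j=0}^{K}(a_{ij}+b_{ij})\,e^{(\lambda_i+\varepsilon x_{ij})s}\,[s\ge m_{ij}],\qquad b_{iK}=0. \tag{6}$$

It has $(K+1)n$ terms. On the set of $Kn$ new points

$$W=\{KL,\ KL+1,\ \dots,\ KL+Kn-1\},$$

every bracket in (6) equals 1. By Taylor expansion and (5), the contribution of the $a_{ij}$ at a point $s\in W$ is

$$h_\varepsilon(s)=\sum_{i=1}^{n}e^{\lambda_is}\sum_{d=0}^{\infty}\frac{(\varepsilon s)^d}{d!}\sum_{j=0}^{K}a_{ij}x_{ij}^{\,d}=O(\varepsilon^K). \tag{7}$$

*Step 3: interpolating.* For each $i$, the nodes $x_{i0},\dots,x_{i,K-1}$ are distinct, so their Vandermonde matrix is invertible. Hence for each $d=0,\dots,K-1$ there are numbers $u_{idj}$, independent of $\varepsilon$, such that

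$$\sum_{j=0}^{K-1}u_{idj}\,x_{ij}^{\,k}=\begin{cases}d!&\text{if }k=d,\\0&\text{if }k\ne d,\end{cases}\qquad k=0,\dots,K-1 .$$

Define

$$\phi_{id}(s)=\varepsilon^{-d}\sum_{j=0}^{K-1}u_{idj}\,e^{(\lambda_i+\varepsilon x_{ij})s}.$$

Taylor expansion gives $\phi_{id}(s)=s^de^{\lambda_is}+O(\varepsilon^{K-d})$ on $W$. Let $M_\varepsilon$ be the $Kn\times Kn$ matrix with entries $\phi_{id}(s)$, with rows indexed by $s\in W$ and columns by the pairs $(i,d)$. As $\varepsilon\to0$, it converges to the matrix $M_0$ with entries $s^de^{\lambda_is}$.

The matrix $M_0$ is invertible. Indeed, a nonzero vector in its kernel would give polynomials $P_i$ of degree less than $K$, not all zero, such that $\sum_{i=1}^nP_i(s)e^{\lambda_is}$ vanishes at $Kn$ points. By the classical zero bound recalled in the Appendix, such a function has at most $Kn-1$ real zeros. Consequently $M_\varepsilon^{-1}$ exists and is bounded for all small $\varepsilon$.

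Now solve the linear system

$$\sum_{i=1}^{n}\sum_{d=0}^{K-1}y_{id}\,\phi_{id}(s)=(-1)^s\varepsilon^K-h_\varepsilon(s),\qquad s\in W. \tag{8}$$

By (7), its solution satisfies $y_{id}=O(\varepsilon^K)$. For $j\le K-1$, put

$$b_{ij}=\sum_{d=0}^{K-1}y_{id}\,\varepsilon^{-d}\,u_{idj}.$$

Since $d\le K-1$ in this sum, we have

$$b_{ij}=O(\varepsilon). \tag{9}$$

*Step 4: checking the signs.* On $W$, the contribution of the $b_{ij}$ to (6) is exactly the left-hand side of (8). Therefore

$$g_\varepsilon(s)=(-1)^s\varepsilon^K\qquad\text{for } s\in W .$$

For $0\le s\le KL-1$, the terms of (6) with $j=K$ vanish, and (9) shows that $g_\varepsilon(s)\to g(s)$ as $\varepsilon\to0$. At these finitely many points we have $(-1)^sg(s)>0$. A sufficiently small $\varepsilon>0$ thus gives $(-1)^sg_\varepsilon(s)>0$ for all $s=0,\dots,KL+Kn-1$. $\square$

Compared with copying alone, Lemma 4 spends $n$ additional terms and gains $Kn$ additional points. It requires nothing of the given sum except (2) and the oddness of $L$, so it can be iterated. This leads to our main result.

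**Theorem 1** *Consider feedforward networks with a single hidden layer, no direct input-output connections, and the transfer function $\sigma$ in the hidden units and the output unit. For all positive integers $N$, $r$ and $K$ with $K$ odd, the number of hidden units needed to solve the $N$-bit parity problem satisfies*

$$H(N)\le N\left(\frac1r+\frac1K\right)+2(K+1)^r. \tag{10}$$

*In particular, as $N\to\infty$,*

$$H(N)\le\frac{N\,(\ln\ln N+O(1))}{\ln N}. \tag{11}$$

**Proof** Start from the sum (3), with $n_0=2$ and $L_0=3$, and define

$$n_{k+1}=(K+1)n_k,\qquad L_{k+1}=K(L_k+n_k). \tag{12}$$

Every $n_k$ is even. Since $K$ is odd, every $L_k$ is odd by induction. Lemma 4 therefore gives an $(n_k,L_k)$-sum for every $k$, and $n_r=2(K+1)^r$.

Let $z_k=L_k/n_k$. From (12),

$$K-z_{k+1}=\frac{K}{K+1}\,(K-z_k).$$

Using $z_0>0$ and $(1+1/K)^r\ge1+r/K$, we obtain

$$z_r\ \ge\ K-\frac{K}{(1+1/K)^{r}}\ \ge\ K-\frac{K^2}{K+r}\ =\ \frac{Kr}{K+r}.$$

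Thus $n_r/L_r\le 1/r+1/K$.

Apply Lemma 2 to the $(n_r,L_r)$-sum with $\lfloor N/L_r\rfloor+1$ copies. The resulting sum satisfies (2) on at least $N+1$ points, and it has at most $Nn_r/L_r+n_r$ terms. Lemma 1 now gives (10).

For (11), let $N$ be large, let $K$ be the least odd integer with $K\ge\ln N$, and let

$$r=\left\lfloor\frac{\ln N}{\ln(K+1)}\right\rfloor-1 .$$

Then $(K+1)^r\le N/(K+1)$, and so

$$\frac NK+2(K+1)^r\le\frac{3N}{\ln N}.$$

Moreover $\ln(K+1)=\ln\ln N+O(1/\ln N)$. Hence $r=\ln N/\ln\ln N+O(1)$ and $1/r=(\ln\ln N+o(1))/\ln N$. Substitution in (10) proves (11). $\square$

The construction also gives savings at moderate sizes. One application of Lemma 4 to (3) yields a $(2K+2,\,5K)$-sum for every $K\ge1$. Hence $H(N)\le2\lfloor N/5\rfloor+4$, which is less than $\lfloor N/2\rfloor+1$ for every $N\ge36$. The first four stages of (12) with $K=5$ give the following numbers of hidden units.

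| $N$ | Bound of [9, 11] | Present construction |
|---:|---:|---:|
| 24 | 13 | 12 |
| 184 | 93 | 72 |
| 1284 | 643 | 432 |
| 8584 | 4293 | 2592 |

## 3. Conclusion

A standard sigmoidal network with one hidden layer can solve the $N$-bit parity problem with $O(N\log\log N/\log N)$ hidden units, even when each hidden unit gives the same weight to all inputs. The saving arises because correct classification is an open condition. The parameters of a unit can be adjusted at every later stage of the construction, each time by too little to undo the earlier stages.

The construction relies on large weights and fine cancellations, and we do not claim that it is possible with polynomially bounded weights. Nor do we prove a matching lower bound. The exact order of $H(N)$ remains open.

## Appendix

**Proof of Lemma 3.** When all $|S_j|$ are equal, the lemma is the classical polynomial case of the Hobby–Rice theorem [3]. We prove the form needed here by a continuity argument.

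The case $K=1$ is immediate, so let $K\ge2$. Changing all signs if necessary, we may assume that $S=(S_0,\dots,S_{K-1})$ lies in the connected set

$$\Omega=\{S\in\mathbb R^K:\ (-1)^jS_j>0\text{ for all }j\}.$$

Every $S\in\Omega$ determines coefficients $a_j=S_j-S_{j-1}$, $j=0,\dots,K$, where $S_{-1}=S_K=0$. These coefficients are nonzero and sum to zero. Let $\Omega'$ consist of those $S\in\Omega$ for which (5) has a solution with $0=x_0<\dots<x_K=1$. It suffices to show that $\Omega'$ is nonempty, open, and closed in $\Omega$.

*The set $\Omega'$ is nonempty.* Take $a_j=(-1)^j\binom Kj$, so that $S_j=(-1)^j\binom{K-1}{j}$, and take $x_j=j/K$. Equations (5) hold because the $K$th difference of a polynomial of degree less than $K$ vanishes.

*The set $\Omega'$ is open.* The equation with $d=0$ always holds. The Jacobian matrix of the other $K-1$ equations with respect to $x_1,\dots,x_{K-1}$ is

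$$\big(d\,a_j\,x_j^{\,d-1}\big)_{1\le d,j\le K-1}.$$

This is a Vandermonde matrix with distinct nodes, multiplied on each side by an invertible diagonal matrix. By the implicit function theorem, a solution persists under small changes of $S$, and its nodes remain strictly increasing.

*The set $\Omega'$ is closed in $\Omega$.* Suppose that a sequence in $\Omega'$ converges to $S\in\Omega$. Along a subsequence, the corresponding nodes converge to $0=x_0\le x_1\le\dots\le x_K=1$, and (5) holds in the limit. Let $\psi$ be the step function equal to $S_j$ on $(x_j,x_{j+1})$. For every polynomial $Q$ of degree at most $K-1$, summation by parts gives

$$0=\sum_{j=0}^{K}a_jQ(x_j)=-\sum_{j=0}^{K-1}S_j\big(Q(x_{j+1})-Q(x_j)\big)=-\int_0^1\psi(x)\,Q'(x)\,dx .$$

Thus $\psi$ is orthogonal to all polynomials of degree at most $K-2$.

Suppose that two nodes coincide. Then $\psi$ has at most $K-1$ steps of positive length, all with nonzero values, so it changes sign at most $K-2$ times. Let $R$ be the monic polynomial whose zeros are simple and are exactly these points of sign change, with $R=1$ if there are none. Outside a finite set, $\psi R$ is nonzero and has constant sign on $[0,1]$. Hence $\int_0^1\psi R\,dx\neq0$, contradicting orthogonality. The nodes are therefore distinct, and $S\in\Omega'$. $\square$

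**The zero bound used in Lemma 4.** Let $\lambda_1,\dots,\lambda_k$ be distinct real numbers and let $P_1,\dots,P_k$ be nonzero real polynomials, with $k\ge1$. Put $D=\sum_i(1+\deg P_i)$. Then $\sum_iP_i(s)e^{\lambda_is}$ has at most $D-1$ real zeros; see [7, Part V].

The proof is by induction on $D$, the case $D=1$ being clear. Multiply the function by $e^{-\lambda_1s}$ and differentiate. This lowers the degree of $P_1$ by one, or removes its term if $P_1$ is constant, and it preserves the degrees of the other polynomials. So $D$ decreases by exactly one. By Rolle's theorem, the number of real zeros decreases by at most one. $\square$
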